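\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Fb}{\overline F}
\newcommand{\I}{\mathcal I}
\newcommand{\MS}{\mathbf{MS}}
\newcommand{\ID}{\mathbf{ID}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Two seasons suffice]{Two independent seasons suffice to infer high return levels under arbitrary max-stable dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rainfall extremes cluster over days and over stations. The usual confidence intervals for return levels, with or without declustering, rest on mixing conditions and limit theorems. We ask whether both can be dropped. We consider $n$ observations with a common, unknown, continuous distribution. They form an even number $m$ of independent seasons of equal size, and each season has an arbitrary extreme-value copula. For the level exceeded with a small probability $p$, we construct a confidence interval whose coverage holds at every sample size. It is calibrated by the Kolmogorov--Smirnov distance between the two halves of the record. With only two seasons, it is consistent for every ergodic max-stable series. If the extremogram is summable and $np\to\infty$, its relative error on the probability scale is of order $(np)^{-1/2}+1/\log n$. No valid interval improves this order, even on independent data. One season is not enough, even for Fr\'echet margins, if their tail index is unknown. We also treat a weaker storm model, imposed only above a threshold of probability $p_0\le1/2$. There the optimal order on independent data is $(np)^{-1/2}+1/(mp_0)$. The constants in our two-sided intervals are very conservative.
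\end{abstract}

\section{Introduction}\label{sec:intro}

Flood protection is designed for rainfall levels rarer than anything a single gauge has recorded. Hydrologists therefore pool days and stations \cite{buishand,hosking}. One storm can produce many of the pooled exceedances, so the effective size of the sample is unknown. This matters little for point estimates, but it governs the width of a confidence interval.

Buritic\'a and Naveau \cite{BN} asked how to avoid declustering in this multivariate setting. Their stable sums method runs in the same way on independent and on dependent data. Its coverage is assessed by simulation, and its justification is a limit theorem under anti-clustering and mixing conditions. Other intervals for dependent extremes are also asymptotic \cite{drees,fawcett,daouia}. These results do not say how long a record must be when the strength of the dependence is unknown.

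Our goal is an interval whose coverage is guaranteed whatever that strength is. Suppose the record consists of two independent halves, each with an extreme-value copula, and that all observations have the same continuous distribution. Let $\Delta$ be the Kolmogorov--Smirnov distance between the halves, $z_p$ the level exceeded with probability $p$, and $\Fb_n$ the pooled empirical tail. We prove that, for $p\le\delta/4$,
\begin{equation}\label{eq:headline}
\P\Big(|\Fb_n(z_p)-p|\le C\Big\{\Delta\sqrt p+\frac{p}{\log(e+1/\Delta)}\Big\}\Big)\ \ge\ 1-\delta ,
\end{equation}
where $C$ depends on $\delta$ only. There is no block length, run length or extremal index. Within a half, we assume neither stationarity nor any decay of dependence. The first term in \eqref{eq:headline} is at most of the order of the true standard deviation, also under long memory. The second is the price of not knowing the dependence, and we show that it cannot be avoided.

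Section~\ref{sec:idea} explains the method and relates it to earlier work. Section~\ref{sec:algo} gives the assumptions and the algorithm, and Section~\ref{sec:models} gives examples. The theorems are stated in Section~\ref{sec:theory}, and Section~\ref{sec:concl} discusses their limits. All proofs are in the supplementary material at the end.

\subsection{Motivation}
The case study of \cite{BN} has forty fall seasons. It is reasonable to treat different years as independent, and much harder to say how dependence decays within a season.

Independence of $m$ seasons alone gives empirical Bernstein bounds \cite{maurer}. They carry an additive error of order $1/m$, so they say nothing about probabilities $p\ll1/m$. The obstacle is real: a catastrophe that covers a whole season, and occurs once in $10m$ years, is usually absent from the record.

Under max-stability such a catastrophe cannot come alone. Weaker storms of the same shape occur more often, and they make one season differ from another at ordinary levels. Agreement between seasons is therefore evidence against the catastrophe. We measure how strong this evidence is.

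\section{Footprints and the two-halves method}\label{sec:idea}

A vector with an extreme-value copula is the pointwise maximum of a Poisson process of storms $\xi$, with some intensity $\nu$ \cite{dehaan}. We call the fraction $a_x(\xi)$ of coordinates at which $\xi$ exceeds $x$ its \emph{footprint} at level $x$. If the margins equal $F$, then
\begin{equation}\label{eq:mass}
\int a_x\,d\nu=y(x):=-\log F(x).
\end{equation}
The margin thus fixes the total footprint, and dependence only decides how it is cut into storms. The same conservation lies behind the stable sums method: for tail index $\alpha$, the tail constant of a sum of $\alpha$-th powers does not depend on clustering \cite{BMW,BN}.

By \eqref{eq:mass}, $a_x\,d\nu/y(x)$ is a probability measure. Under max-stability, the law it gives to the footprint is the same at all levels. Small footprints determine the variance of $\Fb_n(z_p)$. Large ones carry a mass that the sample may miss altogether.

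We bound both contributions through anti-concentration inequalities that do not depend on the dimension. The first shows that $\Delta$ is rarely much smaller than the fluctuation due to small footprints. The second shows that $\Delta$ is rarely below $\eta$, unless large footprints carry at most a fraction of order $1/\log(1/\eta)$ of the mass. Their combination gives \eqref{eq:headline}.

Inference from a few independent groups was developed by Ibragimov and M\"uller \cite{IM}, who assume that each group estimate is approximately normal and centred. Here neither property need hold. Year-wise variance corrections for clustered exceedances appear in \cite{fawcett}. Central limit theorems for extreme quantiles and for $\ell^p$-block statistics under $\beta$-mixing are proved in \cite{drees,BW}, and pooled estimators are studied in \cite{daouia}. We know of no earlier interval that is valid over all extreme-value copulas and shrinks with a fixed number of independent replicates.

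Several ideas in the proofs come from elsewhere. Lemma~\ref{lem:small} is a nonlinear version of the Kolmogorov--Rogozin inequality \cite{rogozin}. Lemma~\ref{lem:large} follows Chatterjee's perturbation approach to lower bounds on fluctuations \cite{chatterjee}. Lemma~\ref{lem:max} adapts a semigroup device from \cite{IVV}. Upper bounds of Poincar\'e type for max-stable laws are studied in \cite{CD}. Our lower bounds are two-point and mixture arguments in the tradition of \cite{BS,low}, and one uses the stable mixtures of \cite{FNR}.

\section{Algorithm}\label{sec:algo}

\subsection{Preliminaries}
The record $X_1,\dots,X_n$ consists of $m$ independent seasons of $b$ observations each, so $n=mb$. An index $t$ may stand for a day, a station, or both. All $X_t$ have the same continuous distribution function $F$. Stations with different margins must first be standardized by known factors, or be treated separately. We write
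\[
\Fb=1-F,\qquad z_p=\inf\{x:\Fb(x)\le p\},\qquad \Fb_n(x)=\frac1n\sum_{t=1}^n\mathbf 1(X_t>x).
\]
Thus $z_p$ is the return level of period $1/p$. We measure the accuracy of a confidence set $\I$ for $z_p$ by
\[
\err(\I)=\sup_{x\in\I}\big|\Fb(x)/p-1\big|,\qquad \err(\emptyset)=0.
\]

\subsection{Model assumptions}
We use one of two conditions. In both, the dependence may differ between seasons.

\smallskip\noindent
$\MS$: every season has an extreme-value copula.

\smallskip\noindent
$\ID(p_0)$, for $p_0\in(0,1]$: for every season there is a Poisson process $(\xi_k)$ on $[-\infty,\infty)^b$, with intensity $\nu$, such that $\{X_t>x\}=\{\sup_k\xi_k(t)>x\}$ for all $t$ and $x\ge z_{p_0}$. Moreover, for every nondecreasing $\varphi\ge0$,
\begin{equation}\label{eq:mono}
x\mapsto\frac1{y(x)}\int a_x\,\varphi(a_x)\,d\nu\quad\text{is nonincreasing}
\end{equation}
on the set of $x\ge z_{p_0}$ with $0<F(x)<1$.

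\smallskip
The second condition says that the season is max-infinitely divisible above a threshold, and that storms do not spread out as the level rises. It puts no constraint on the dependence below the threshold.

Under $\MS$, de Haan's representation \cite{dehaan} gives, in distribution,
\begin{equation}\label{eq:dehaan}
E_t:=-\log F(X_t)=\min_k\ \Gamma_k/W_k(t).
\end{equation}
Here $\Gamma_1<\Gamma_2<\cdots$ form a unit Poisson process, and the $W_k$ are independent copies of a nonnegative vector $W$ with $\E W(t)=1$. Storm $k$ exceeds $x$ at $t$ when $\Gamma_k/W_k(t)<y(x)$. Rescaling $\Gamma$ shows that the function in \eqref{eq:mono} is constant. Hence $\MS$ implies $\ID(1)$.

Under $\MS$ we also define the effective sample size $n_e$ by
\[
\frac1{n_e}=\frac1{n^2}\sum_{t,t'}\chi_{tt'},\qquad \chi_{tt'}=\lim_{p\downarrow0}\P(X_{t'}>z_p\mid X_t>z_p).
\]
We have $\P(X_t\le x,X_{t'}\le x)=F(x)^{2-\chi_{tt'}}$, which is convex in $\chi_{tt'}\in[0,1]$. Therefore
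\begin{equation}\label{eq:var}
p(1-p)^2/n_e\ \le\ \Var\Fb_n(z_p)\ \le\ p(1-p)/n_e .
\end{equation}
The algorithm does not use $n_e$.

\subsection{Algorithm}
Let $m$ be even. The inputs are the record, $\delta\in(0,1)$, $p_0$, and $p\in(0,\delta p_0/4]$. Under $\MS$ we may take $p_0=1$. The constant $C$ is that of Theorem~\ref{thm:coverage}.
\begin{enumerate}
\item Split the record into two halves of $m/2$ seasons. Let $N_x$ and $N'_x$ be their frequencies of exceedances of $x$.
\item Compute $\Delta=\max\{|N_x-N'_x|:\ \Fb_n(x)\le p_0\}$.
\item Compute the half-width
\begin{align}
w&=C\Big\{\Delta\sqrt p+\frac{p}{m\log(e+1/(m\Delta))}\Big\}&&\text{under }\MS,\ p_0=1,\label{eq:wMS}\\
w&=C\Big\{\Delta\sqrt{\frac p{p_0}}+\frac p{mp_0}\Big\}&&\text{under }\ID(p_0).\label{eq:wID}
\end{align}
\item Return the interval $\I=\{x:\ |\Fb_n(x)-p|\le w\}$.
\end{enumerate}
If $\Delta=0$, formula \eqref{eq:wMS} is read as $w=0$. The finite endpoints of $\I$ are order statistics.

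\section{Models}\label{sec:models}

\noindent{\bf Independent observations.} Condition $\MS$ holds for any continuous $F$, and $n_e=n$. This covers the Burr and Fr\'echet models of \cite{BN}.

\smallskip\noindent{\bf ARMAX and mARMAX models.} Within a season, let
\[
X_i(j)=\max\{\lambda X_{i-1}(j),(1-\lambda^\alpha)^{1/\alpha}Z_i(j)\},\qquad j=1,\dots,d,
\]
be stationary, with $\lambda\in[0,1)$. The innovation vectors are independent, with $\alpha$-Fr\'echet margins and a Gumbel copula of parameter $\tau\in(0,1]$. These are the dependent models simulated in \cite{BN}, and they satisfy $\MS$. At lag $h$ we have $\chi=\lambda^{\alpha h}$ at one station, and $\chi=1+\lambda^{\alpha h}-(1+\lambda^{\alpha h/\tau})^\tau$ between two stations. Hence $n_e$ increases with $\tau$, and $n_e\ge n(1-\lambda^\alpha)/\{d(1+\lambda^\alpha)\}$.

\smallskip\noindent{\bf Ergodic max-stable series.} Let each season be a stretch of a given stationary max-stable series. If the extremogram $h\mapsto\chi_{0h}$ is summable, then $n_e\asymp n$. The series is ergodic if and only if the Ces\`aro means of the extremogram tend to zero \cite{KS}. In that case $n_e\to\infty$ as $b\to\infty$, however long the memory.

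\smallskip\noindent{\bf Weakening dependence.} Let $X_t=\max(X'_t,X''_t)$, where $X'$ satisfies $\MS$ with margin $F_1$, and $X''$ is an independent i.i.d.\ sequence with continuous margin $F_2$. Suppose $\log F_1/\log F_2$ is nonincreasing. As $x$ grows, the footprint law then moves weight to its smallest possible value $1/b$, so $\ID(1)$ holds. If the ratio tends to zero, the observations are asymptotically independent. See \cite{huser} for max-infinitely divisible modelling of weakening dependence.

\section{Finite-sample theory}\label{sec:theory}

All results are in the setting of Section~\ref{sec:algo}: independent seasons of equal size, with a common continuous margin. The first is the coverage guarantee.

\begin{theorem}\label{thm:coverage}
For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that the following holds for all $b\ge1$, all even $m\ge2$ and all $0<p\le\delta p_0/4$.
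\begin{enumerate}
\item[(i)] Under $\MS$, with $p_0=1$ and half-width \eqref{eq:wMS}, $\P(z_p\in\I)\ge1-\delta$.
\item[(ii)] Under $\ID(p_0)$, with half-width \eqref{eq:wID}, $\P(z_p\in\I)\ge1-\delta$. Here $C=2^{14}\delta^{-4}$ is admissible.
\end{enumerate}
\end{theorem}

The next theorem shows that the interval adapts to the unknown effective sample size.

\begin{theorem}\label{thm:length}
Let the data satisfy $\MS$, and let $\I$ be one of the intervals of Theorem~\ref{thm:coverage}. In cases (i) and (ii) respectively, put
\[
\omega=\frac1{\sqrt{n_ep}}+\frac1{m\log(e+\sqrt{n_e}/m)},\qquad\quad
\omega=\frac1{\sqrt{n_ep}}+\frac1{mp_0}.
\]
For every $\gamma>0$ there is $K$, depending only on $\delta$ and $\gamma$, such that $\P(\err(\I)\le K\omega)\ge1-\gamma$ whenever $K\omega\le1$.
\end{theorem}

With two seasons, interval (i) is therefore consistent as soon as $n_ep\to\infty$. For fixed $p$ this includes every ergodic max-stable series. By \eqref{eq:var}, the first term of $\omega$ has the order of the relative standard deviation of $\Fb_n(z_p)$. We now turn to what no procedure can do.

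\begin{theorem}\label{thm:lower}
Let $\delta\le1/4$, $0<p\le1/2$ and $m,b\ge1$. Let $\mathcal J$ be any confidence set for $z_p$, and call it valid over a class of laws if its coverage is at least $1-\delta$ throughout that class. There is a universal constant $c_0>0$ such that the following holds.
\begin{enumerate}
\item[(i)] If $\mathcal J$ is valid over $\MS$, then for i.i.d.\ data with any continuous $F$, with probability at least $1/2$,
\[
\err(\mathcal J)\ge c_0\min\Big\{1,\ \frac1{\sqrt{np}}+\frac1{m(1+\log b)}\Big\}.
\]
\item[(ii)] If $\mathcal J$ is valid over $\ID(p_0)$, where $p\le p_0\le1/2$, the same holds with $1/(mp_0)$ as the last term.
\item[(iii)] Let $m=1$, and let $\mathcal J$ be valid over the laws in $\MS$ with Fr\'echet margins. Write $\P_{\alpha,\sigma}$ for the i.i.d.\ law with margin $\exp\{-(x/\sigma)^{-\alpha}\}$. Then for all $\alpha,K>0$,
\[
\sup_{\sigma>0}\P_{\alpha,\sigma}(\sup\mathcal J\ge Kz_p)\ge1-p-\delta .
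\]
\item[(iv)] If $\mathcal J$ is valid for all copulas within seasons and $mp\le1/8$, then on i.i.d.\ data $\sup\mathcal J=\infty$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

On independent data, interval (i) thus has the optimal order for $m\le\sqrt b$, and interval (ii) has the optimal order for $p_0\le1/2$. Parts (iii) and (iv) show that we can drop neither the second season nor all assumptions on the copula.

With many seasons, the upper confidence limit is available with moderate constants.

\begin{proposition}\label{prop:explicit}
Assume $\ID(p_0)$ with $p_0\le1/10$ and the same intensity $\nu$ in all seasons, and let $m$ be even. Let $\widehat\sigma^2$ be the unbiased sample variance of the $m$ seasonal frequencies of exceedances of $u=z_{p_0}$. For $0<p\le p_0$ and $\ell>0$, with $r=p/(mp_0)$,
\[
\P\big(\Fb_n(z_p)\ge p-4.1\,\widehat\sigma\sqrt{\ell r}-21\,\ell r\big)\ge1-2e^{-\ell}.
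\]
\end{proposition}

In practice one chooses $u$ and replaces $p_0$ by a lower confidence bound. By Chernoff's inequality, $(\Fb_n(u)-\ell/m)_+/(e-1)$ is such a bound, with error probability at most $e^{-\ell}$.

Finally, the obstruction in Theorem~\ref{thm:lower}(iii) disappears when the tail index is known. The $\alpha$-power sum of \cite{BN} then gives the lower confidence limit.

\begin{proposition}\label{prop:one}
Let $m=1$, and assume $\MS$ with $F(x)=\exp(-cx^{-\alpha})$ and $\alpha$ known. Let $q_n$ be the $(1-\delta/2)$-quantile of $\sum_{k\le n}1/\Gamma_k$. With probability at least $1-\delta$,
\[
\frac1{nq_n}\sum_{t=1}^nX_t^\alpha\ \le\ c\ \le\ \log(2n/\delta)\,\min_tX_t^\alpha .
\]
If $n\to\infty$ and $n/n_e$ stays bounded, both endpoints equal $c\{1+O_\P(1/\log n)\}$.
\end{proposition}

\begin{remark}
The guarantee extends beyond the range of the data under a parametric tail. Suppose $F(x)=\exp(-cx^{-\alpha})$ for $x\ge z_p$, with $c$ and $\alpha$ unknown. Let $p''<p'<p$ and $y_p=-\log(1-p)$. Then
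\[
z_{p''}=z_{p'}(z_{p'}/z_p)^\lambda,\qquad\lambda=\frac{\log(y_{p'}/y_{p''})}{\log(y_p/y_{p'})}.
\]
Inserting the intervals for $z_p$ and $z_{p'}$ gives a set with coverage at least $1-2\delta$. Take $\MS$ with Fr\'echet margins, $m=2$, $n_e\asymp n$, $p=\delta/4$ and $p'=n^{-1/2}$. By Theorem~\ref{thm:length}, the relative error is $O_\P(1/\log n)$ for return periods up to any fixed power of $n$.
\end{remark}

\begin{remark}
Exact independence is not essential. If the law of the record is within total variation distance $\beta$ of a law covered by Theorem~\ref{thm:coverage}, with the same margin, the coverage drops by at most $\beta$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under max-stable dependence, one comparison between two independent parts of a record can replace both declustering and mixing assumptions. With two seasons and short memory, the additional relative error is of order $1/\log n$, and this is optimal.

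The results have three limits. First, the constants in Theorem~\ref{thm:coverage} are far too large for routine use. The theorem settles what is possible and at which rate, and we report no numerical study. Second, the two-season result uses the extreme-value copula at all levels, which suits fields of seasonal maxima better than daily amounts. If the model holds only above a threshold, Theorem~\ref{thm:lower}(ii) shows that $mp_0$ must be large. Third, we assume a common margin. Allowing unknown station factors, as \cite{BN} does, and finding sharp constants are natural next steps.

\appendix
\section{Supplementary material: proofs}

\subsection{Tools}
We apply the lemmas to a union of seasons: one season, one half, or the whole record. We superpose its storms, each set to $-\infty$ outside its own season, and again call the intensity $\nu$. For a set $A$ of indices, $|A|$ is its size as a \emph{fraction} of the union. Thus $a_x(\xi)=|\{t:\xi(t)>x\}|$ and $N_x=|\{t:X_t>x\}|$. Relations \eqref{eq:mass} and \eqref{eq:mono} carry over, by summing over seasons and rescaling $\varphi$. In a half, every footprint is at most $\rho:=2/m$. For $s>0$ put
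\[
V_x(s)=\int\min(a_x,s)^2\,d\nu,\qquad B_x(s)=\int_{\{a_x>s\}}a_x\,d\nu .
\]

The storms exceeding a level $x$ with $F(x)>0$ have finite total intensity. For a functional $G$ of a Poisson process $\Pi$ with finite intensity $\nu$, let $D_\xi G=G(\Pi+\delta_\xi)-G(\Pi)$. We use the following facts for bounded $G,H,f$; see \cite[Theorems 4.1, 18.7 and 20.2]{LP}.
\begin{gather}
\Cov\Big(G,\sum_{\xi\in\Pi}f(\xi)\Big)=\int f(\xi)\,\E[D_\xi G]\,\nu(d\xi),\label{eq:mecke}\\
\Var G\le\int\E[(D_\xi G)^2]\,\nu(d\xi),\label{eq:poincare}\\
\Cov(G,H)=\int_0^1\!\!\int\E\big[D_\xi G(\Pi_\theta+\Pi')\,D_\xi H(\Pi_\theta+\Pi'')\big]\,\nu(d\xi)\,d\theta.\label{eq:cov}
\end{gather}
In \eqref{eq:cov}, $\Pi_\theta,\Pi',\Pi''$ are independent Poisson processes with intensities $\theta\nu$, $(1-\theta)\nu$ and $(1-\theta)\nu$.

Increasing functionals of a Poisson process are associated \cite[Theorem 20.4]{LP}. If $S_1,\dots,S_J$ are partial sums of centred, square-integrable, associated variables, then $\E(\max_jS_j)^2\le\Var S_J$ \cite[Theorem 2]{NW}. Applying this to both signs gives
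\begin{equation}\label{eq:NW}
\E\max_jS_j^2\le2\Var S_J .
\end{equation}

\subsection{Deviation and anti-concentration}
The first lemma bounds the error at a high level by the footprints at a lower one.

\begin{lemma}\label{lem:dev}
Assume $\ID(p_0)$, and let $0<p\le q\le p_0$ with $q<1$. For all $s,\zeta>0$,
\begin{align}
\P(|N_{z_p}-p|>2\zeta)&\le\int\min\Big(\frac{a_{z_p}^2}{\zeta^2},\frac{a_{z_p}}\zeta\Big)d\nu\notag\\
&\le\frac pq\Big\{\frac{V_{z_q}(s)}{\zeta^2}+\frac{B_{z_q}(s)}\zeta\Big\}.\label{eq:transfer}
\end{align}
\end{lemma}

\begin{proof}
Write $a=a_{z_p}$. Let $N^\circ$ be the fraction covered at level $z_p$ by the storms with $a\le\zeta$, and let $R=N_{z_p}-N^\circ\ge0$. By \eqref{eq:poincare}, $\Var N^\circ\le\int_{a\le\zeta}a^2d\nu$. Also $\E R\le\int_{a>\zeta}a\,d\nu$. We may assume that the last integral is at most $\zeta$, since otherwise the first bound is trivial. Then $R\le\zeta$ implies $|R-\E R|\le\zeta$. Chebyshev's inequality for $N^\circ$ and Markov's inequality for $R$ give the first bound.

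For the second, use \eqref{eq:mono} with $\varphi(a)=\min(a/\zeta^2,1/\zeta)$, together with $y(z_p)/y(z_q)\le p/q$. Then split the integral at level $z_q$ according to whether $a_{z_q}\le s$.
\end{proof}

\begin{lemma}\label{lem:small}
Assume $\ID(p_0)$, and let $x=z_q$ with $0<q\le p_0$ and $q<1$. For all $s>0$ and $c\in\mathbb R$,
\[
\P(|N_x-c|\le s)\le q+\frac{2s}{\sqrt{V_x(s)}} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\{|N_x-c|\le s\}$ and $f=\min(a_x,s)$. Let $G$ be $N_x-c$ clipped to $[-2s,2s]$. Consider a storm with $a_x(\xi)>0$. Always $D_\xi G\ge0$ and $0\le D_\xi N_x\le a_x(\xi)$. On $\mathcal A$,
\[
D_\xi G\ge\min(D_\xi N_x,s)\ge f(\xi)\,D_\xi N_x/a_x(\xi).
\]
Now $D_\xi N_x=|\{t:\xi(t)>x,\ X_t\le x\}|$, and $\P(\mathcal A\cap\{X_t\le x\})\ge\P(\mathcal A)-q$ for each $t$. Hence $\E D_\xi G\ge f(\xi)\{\P(\mathcal A)-q\}$. By \eqref{eq:mecke},
\begin{equation}\label{eq:covlow}
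\Cov\Big(G,\sum_{\xi\in\Pi} f(\xi)\Big)\ge V_x(s)\{\P(\mathcal A)-q\}.
\end{equation}
The sum has variance $V_x(s)$ and $|G|\le2s$, so the left side is at most $2s\sqrt{V_x(s)}$.
\end{proof}

Lemma~\ref{lem:small} will show that the expected number of large storms is bounded. The next lemma is needed to show that it is small.

Assume $\MS$ and represent one half by \eqref{eq:dehaan}. For $0<s<1$, let $h_s(W)$ be the $(\lfloor sn/2\rfloor+1)$-th largest coordinate of $W$, and put $g(s)=\E h_s(W)$. A storm has $a_x>s$ if and only if $\Gamma<y(x)h_s(W)$. Therefore
\begin{equation}\label{eq:g}
\nu(a_x>s)=y(x)\,g(s).
\end{equation}

\begin{lemma}\label{lem:large}
Assume $\MS$ and let $\Delta=\sup_x|N_x-N'_x|$. Let $0<2\eta\le s<1$ and $Y>0$, and put $\beta=8\eta Ye^{2Y}/s$. Then
\[
\P(\Delta\le\eta)\le e^{-Yg(s)/2}+\beta+3\sqrt{\beta g(\eta)} .
\]
\end{lemma}

\begin{proof}
We may assume $g(s)>0$, so that $g(\eta)>0$. Let $T$ be the average of $\min(E_t,Y)$ over the half, and $T'$ the same average over the other half. Since $T=\int_0^Y|\{t:E_t\ge y\}|\,dy$, the event $\Delta\le\eta$ implies $|T-T'|\le\eta Y$. By independence, it suffices to bound $\P(T\in I)$ for a fixed interval $I$ of length $2\eta Y$.

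\emph{Step 1: a perturbation.} For $v\ge0$, replace each $\Gamma_k$ by $\Gamma_k+v\,h_\eta(W_k)$. Call the resulting variables $E_t^v$ and $T^v$. They are nondecreasing in $v$. The shifted process has the law of the original one with its points in $\{\Gamma\le v\,h_\eta(W)\}$ deleted, and this set has intensity $v\,g(\eta)$. Hence, for any $v_0>0$,
\begin{equation}\label{eq:average}
\P(T\in I)\le v_0\,g(\eta)+\frac1{v_0}\,\E\int_0^{v_0}\mathbf 1(T^v\in I)\,dv .
\end{equation}

\emph{Step 2: a set of coordinates that must move.} Call $\{t:W_k(t)>h_\eta(W_k)\}$ the \emph{core} of storm $k$. It has size at most $\eta$. Say that storm $k$ \emph{blocks} $t$ if $t$ is in its core and $\Gamma_k/W_k(t)<Y$.

The finite ratios $\Gamma_k/h_s(W_k)$ form a Poisson process of rate $g(s)$. Let $(\Gamma_*,W_*)$ be the storm with the smallest ratio. With probability $1-e^{-Yg(s)/2}$ this ratio is below $Y/2$. On that event, the set
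\[
A=\{t:\ \Gamma_*/W_*(t)<Y/2,\ \ W_*(t)\le h_\eta(W_*)\}
\]
has size $|A|\ge s-\eta\ge s/2$, and this storm blocks none of its points.

Given $(\Gamma_*,W_*)$, the other storms form a Poisson process whose intensity is a restriction of the original one. Let $A^*$ be the set of unblocked points of $A$. Each point is blocked by storms of total intensity at most $Y$, and each storm blocks a set of size at most $\eta$. So $|A^*|$ has conditional mean at least $|A|e^{-Y}$ and, by \eqref{eq:poincare}, conditional variance at most $\eta Y|A|$. By Chebyshev's inequality,
\[
|A^*|\ge|A|e^{-Y}/2\ge se^{-Y}/4,
\]
except with conditional probability at most $4\eta Ye^{2Y}/|A|\le\beta$.

\emph{Step 3: the speed of $T^v$.} Suppose in addition that no storm has $\Gamma_k\le v_0h_\eta(W_k)$. This fails with probability at most $v_0g(\eta)$. For $v\le v_0$ the shift then at most doubles $\Gamma_*$, so $E_t^v<Y$ for all $t\in A$.

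Let $t\in A^*$. Every storm whose core contains $t$ has $\Gamma_k/W_k(t)\ge Y$, so it does not attain the minimum $E_t^v$. Thus, on $[0,v_0]$, $E_t^v$ is the minimum of the functions
\[
v\mapsto\frac{\Gamma_k+v\,h_\eta(W_k)}{W_k(t)}\qquad\text{over $k$ with }0<W_k(t)\le h_\eta(W_k).
\]
All of them have slope at least one. It follows that
\[
T^{v'}-T^v\ge(v'-v)\,se^{-Y}/4,\qquad0\le v\le v'\le v_0 .
\]
On the event considered, the integral in \eqref{eq:average} is therefore at most $8\eta Ye^Y/s\le\beta$. Off this event it is at most $v_0$. Altogether,
\[
\P(T\in I)\le2v_0g(\eta)+e^{-Yg(s)/2}+\beta+\beta/v_0 .
\]
Take $v_0=\{\beta/(2g(\eta))\}^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coverage}}
Put $\varepsilon=\delta/4$, $q=\varepsilon p_0$, $x=z_q$ and $\Delta^*=\max(\Delta,|N_x-N'_x|)$. In case (i), $\Delta^*=\Delta$. In both cases, Markov's inequality gives
\[
\P(\Delta^*\ne\Delta)\le\P(\Fb_n(x)>p_0)\le\varepsilon .
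\]
Let $\eta_0\ge0$ be a $2\varepsilon$-quantile of $\Delta^*$, so that $\P(\Delta^*<\eta_0)\le2\varepsilon\le\P(\Delta^*\le\eta_0)$. Write $w(\eta)$ for the half-width with $\Delta$ replaced by $\eta$. It is continuous and nondecreasing on $[0,\infty)$. We will show that
\begin{equation}\label{eq:goal}
\P\big(|\Fb_n(z_p)-p|>w(\eta)\big)\le\varepsilon\qquad\text{for every }\eta>\eta_0 .
\end{equation}
Letting $\eta\downarrow\eta_0$ gives the same bound at $\eta_0$. Since $\Delta\ge\eta_0$ with probability at least $1-3\varepsilon$, the theorem follows.

Fix $\eta>\eta_0$. Then $\P(|N_x-N'_x|\le\eta)\ge2\varepsilon$. Condition on one half and apply Lemma~\ref{lem:small} to the other. Since $q\le\varepsilon$, each half satisfies
\begin{equation}\label{eq:cert}
V_x(\eta)\le4\eta^2/\varepsilon^2,\qquad\text{and hence}\qquad\nu(a_x>\eta)\le4/\varepsilon^2 .
\end{equation}
Let $B$ be an upper bound on $B_x(\eta)$ for both halves. Apply Lemma~\ref{lem:dev} to each half, with $s=\eta$ and
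\[
\zeta=\max\Big\{\frac{4\eta}\varepsilon\sqrt{\frac p{q\varepsilon}},\ \frac{4pB}{q\varepsilon}\Big\}.
\]
The bound \eqref{eq:transfer} is then at most $\varepsilon/2$. So, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:almost}
|\Fb_n(z_p)-p|\le2\zeta\le\frac{8\eta}{\varepsilon^2}\sqrt{\frac p{p_0}}+\frac{8pB}{\varepsilon^2p_0}.
\end{equation}
Footprints are at most $\rho=2/m$, so \eqref{eq:cert} allows $B=4\rho/\varepsilon^2$. This proves \eqref{eq:goal} in case (ii), with $C=64\varepsilon^{-4}=2^{14}\delta^{-4}$.

In case (i) we improve $B$. Put $L=\rho/\eta$ and $M=4/\varepsilon^3$. Choose $L_0\ge4$, depending only on $\varepsilon$, such that
\[
\beta_L+3\sqrt{\beta_LM}\le\varepsilon\quad\text{for all }L\ge L_0,\qquad\text{where }\beta_L=L^{-1/4}\log L .
\]
Suppose $L\ge L_0$. Since $\varepsilon\le y(x)\le1$, relations \eqref{eq:g} and \eqref{eq:cert} give $g(\eta)\le M$ for each half. Apply Lemma~\ref{lem:large} with
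\[
s=\eta\sqrt L=\rho/\sqrt L,\qquad Y=\tfrac18\log L,
\]
for which $\beta=\beta_L$. We get $2\varepsilon\le e^{-Yg(s)/2}+\varepsilon$, that is, $g(s)\le16\log(1/\varepsilon)/\log L$. By \eqref{eq:g},
\[
B_x(\eta)\le s\,\nu(a_x>\eta)+\rho\,\nu(a_x>s)\le\rho\Big\{\frac M{\sqrt L}+\frac{16\log(1/\varepsilon)}{\log L}\Big\}.
\]
If $L<L_0$, we keep the bound $4\rho/\varepsilon^2$. In both situations,
\[
B_x(\eta)\le\frac{C'\rho}{\log(e+L)}\le\frac{2C'}{m\log(e+1/(m\eta))},
\]
with $C'$ depending only on $\varepsilon$. Inserting this in \eqref{eq:almost} proves \eqref{eq:goal} in case (i). \qed

\subsection{Proof of Theorem~\ref{thm:length}}
We need a maximal inequality for the empirical tail.

\begin{lemma}\label{lem:max}
Under $\MS$, for every $q\in(0,1]$,
\[
\E\sup_{x:\,\Fb(x)\le q}|\Fb_n(x)-\Fb(x)|\le8\sqrt{q/n_e}.
\]
\end{lemma}

\begin{proof}
Describe a storm by the vector $e=(\Gamma/W(t))_t$, so that $\nu(e_t<y,\ e_{t'}<y)=\chi_{tt'}\,y$. By monotone convergence and one-sided continuity, it suffices to treat finitely many levels $0<y_1<\dots<y_J<\infty$ with $1-\exp(-y_J)\le q$. Only storms with $\min_te_t<y_J$ matter.

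Let $H_j=|\{t:E_t<y_j\}|$. Let $G_j$ be the sign of $H_j-\E H_j$ if $j$ is the first index maximizing $|H_j-\E H_j|$, and zero otherwise. Then
\[
\sum_j|G_j|\le1,\qquad\E\max_j|H_j-\E H_j|=\sum_j\Cov(G_j,H_j).
\]
We apply \eqref{eq:cov}. Fix $\theta<1$ and condition on $\Pi_\theta$ and $\Pi''$. Let $E''$ be the coordinatewise minimum of $\Pi_\theta+\Pi''$. Then $D_eH_j(\Pi_\theta+\Pi'')=f_j^+(e)-f_j^-(e)$, where
\[
f_j^+(e)=|\{t:e_t<\min(E''_t,y_j)\}|,\qquad f_j^-(e)=|\{t:e_t<E''_t<y_j\}| .
\]
Both are nondecreasing in $j$ and bounded by $f_J^+$.

Put $S(f)=\sum_{e\in\Pi'}f(e)-(1-\theta)\int f\,d\nu$. By \eqref{eq:mecke} for $\Pi'$, the sum over $j$ of the inner integrals in \eqref{eq:cov} equals
\[
\frac1{1-\theta}\,\E\sum_jG_j(\Pi_\theta+\Pi')\,S(f_j^+-f_j^-)\le\frac{\E\max_j|S(f_j^+)|+\E\max_j|S(f_j^-)|}{1-\theta}.
\]
Conditionally, the increments of $j\mapsto S(f_j^\pm)$ are centred increasing functionals of $\Pi'$. So \eqref{eq:NW} gives
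\[
\E\max_jS(f_j^\pm)^2\le2(1-\theta)\,\E\int(f_J^+)^2d\nu .
\]
Since $\E\min(E''_t,y_J)\le q$,
\[
\E\int(f_J^+)^2d\nu\le\frac1{n^2}\sum_{t,t'}\chi_{tt'}\,\E\min\{\max(E''_t,E''_{t'}),y_J\}\le\frac{2q}{n_e}.
\]
Hence $\sum_j\Cov(G_j,H_j)\le4\sqrt{q/n_e}\int_0^1(1-\theta)^{-1/2}d\theta=8\sqrt{q/n_e}$.
\end{proof}

Each half has effective size at least $n_e/4$. With $q=\min(2p_0,1)$, Lemma~\ref{lem:max} gives
\[
\E\sup_{\Fb(x)\le q}|N_x-N'_x|\le32\sqrt{2p_0/n_e}.
\]
This supremum is at least $\Delta$, unless $p_0<1/2$ and $\Fb_n(z_{2p_0})\le p_0$. By the lemma and Markov's inequality, that event has probability at most $8\sqrt{2p_0/n_e}/p_0$. Since $\Delta\le2p_0$ always, we obtain $\E\Delta\le48\sqrt{2p_0/n_e}$.

For $k\ge1$ and $v\ge0$ we have $\log(e+v)\le(1+\log k)\log(e+v/k)$. Markov's inequality and Lemma~\ref{lem:max} therefore give $K_1=K_1(\delta,\gamma)$ such that, with probability at least $1-\gamma$,
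\[
w\le K_1p\,\omega\qquad\text{and}\qquad\sup_{\Fb(x)\le2p}|\Fb_n(x)-\Fb(x)|\le K_1p\,\omega .
\]
Take $K=3K_1$ and assume $K\omega\le1$. If $\Fb(x)>2p$, then $\Fb_n(x)\ge\Fb_n(z_{2p})\ge5p/3>p+w$, so $x\notin\I$. Every $x\in\I$ thus has $\Fb(x)\le2p$, and then $|\Fb(x)-p|\le2K_1p\,\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
For (i) and (ii), let $\P$ be the i.i.d.\ law with margin $F$. Suppose another law in the class has return level $z'$ and is within total variation distance $1/4$ of $\P$. Then $\P(z'\in\mathcal J)\ge1/2$. We give one such law for each term. The claims follow by using the law that corresponds to the larger term.

\emph{A heavier margin.} Let $\kappa=\min\{1,1/(4\sqrt{np})\}$. Take i.i.d.\ data whose density with respect to $F$ is $1+\kappa$ above $z_p$ and $1-\kappa p/(1-p)$ elsewhere. The Kullback--Leibler divergence per observation is at most $\kappa^2p/(1-p)\le2\kappa^2p$. By Pinsker's inequality, the distance is at most $\kappa\sqrt{np}\le1/4$. Here $\Fb(z')=p/(1+\kappa)\le p(1-\kappa/2)$.

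\emph{A hidden storm.} Let $\kappa\in(0,1]$. For each season, draw an independent variable $U$ with distribution function $F^\kappa$, and replace each of its observations by $\max(X_t,U)$. The new record satisfies $\MS$ with margin $F^{1+\kappa}$, and
\[
p-\Fb(z')=(1-p)\big\{(1-p)^{-\kappa/(1+\kappa)}-1\big\}\ge p\kappa/4 .
\]
A season is changed only if $-\log F(U)$, which is exponential with rate $\kappa$, is below the maximum of $b$ unit exponentials. This has probability at most $\kappa(1+\log b)$. Taking $\kappa=1/\{4m(1+\log b)\}$ proves (i).

For (ii), let $u$ be the $(1-p_0)$-quantile of $F^{1+\kappa}$, and make the replacement only if $U>u$. The margin $F\max(F,F(u))^\kappa$ is continuous. Exceedances of levels $x\ge u$ are the same as in the previous construction, so $\ID(p_0)$ holds and $z'$ is unchanged. A season is now changed with probability at most $-\kappa\log(1-p_0)\le2\kappa p_0$. Take $\kappa=\min\{1,1/(8mp_0)\}$.

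(iii) For $\tau\in(0,1)$, let $S>0$ satisfy $\E e^{-\lambda S}=e^{-\lambda^\tau}$. Given $S$, draw the data from $\P_{\alpha,\sigma}$ with $\sigma=S^{1/\alpha}$. The joint distribution function is $\exp\{-(\sum_tx_t^{-\alpha})^\tau\}$, which satisfies $\MS$ with Fr\'echet margins. With $y=-\log(1-p)$, its return level is $y^{-1/(\alpha\tau)}$. So $\sup\mathcal J\ge y^{-1/(\alpha\tau)}$ with probability at least $1-\delta$.

The return level of $\P_{\alpha,\sigma}$ is $(S/y)^{1/\alpha}$. As $\tau\downarrow0$, $S^\tau$ converges in law to a unit Fr\'echet variable, because $S^\tau Z^\tau$ is unit Fr\'echet for an independent unit Fr\'echet $Z$. Therefore
\[
\P\big(K(S/y)^{1/\alpha}\le y^{-1/(\alpha\tau)}\big)=\P\big(S^\tau\le y^{\tau-1}K^{-\alpha\tau}\big)\to1-p .
\]
The average of $\P_{\alpha,\sigma}(\sup\mathcal J\ge Kz_p)$ over $\sigma=S^{1/\alpha}$ is thus at least $1-p-\delta-o(1)$.

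(iv) Independently with probability $2p$, replace a season by a constant vector whose value is uniform on $[K,K+1]$. The distance is at most $2mp\le1/4$, and the new return level is at least $K$. So $\P(\sup\mathcal J\ge K)\ge1/2$ for every $K$. \qed

\subsection{Proof of Proposition~\ref{prop:explicit}}
Put $\kappa=21\ell/m$. If $\kappa\ge p_0$ the claim is trivial, so let $\kappa<p_0$.

We first work within single seasons. The function $V_u(s)/s^2$ is continuous, and it decreases from $\nu(a_u>0)\ge p_0$ to $0$. Choose $s$ with $V:=V_u(s)=\kappa s^2$. Let $Q$ be the difference between the exceedance frequencies of $u$ in two seasons. Removing the storms with $a_u>s$ and using \eqref{eq:poincare}, we get
\[
\P(|Q|>s)\le2\nu(a_u>s)+2s^{-2}\int_{a_u\le s}a_u^2\,d\nu=2\kappa .
\]
Let $G$ be $Q$ clipped to $[-2s,2s]$. Let $\Sigma$ be the difference between the sums of $\min(a_u,s)$ over the storms of the two seasons. Apply \eqref{eq:covlow} to each season, given the other. This yields $\E[G\Sigma]\ge2V(1-2\kappa-p_0)\ge1.4\,V$. Since $\E\Sigma^2=2V$, the Cauchy--Schwarz inequality gives
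\[
\mu:=\E G^2/(4s^2)\ge0.245\,\kappa .
\]

Let $U$ be the average of $G^2/(4s^2)\in[0,1]$ over all pairs of seasons. It obeys the Chernoff bounds for a mean of $m/2$ independent copies \cite[Section 5]{hoeffding}. So $\P(U\le\mu/4)\le\exp(-0.4\,\mu m/2)\le e^{-\ell}$. As $\widehat\sigma^2$ is the average of $Q^2/2$ over all pairs, $\widehat\sigma^2\ge2s^2U$. Hence $V\le8.2\,\widehat\sigma^2$ with probability at least $1-e^{-\ell}$.

Now take the whole record at level $z_p$, with footprints $a$. Define $N^\circ$ as in Lemma~\ref{lem:dev}, and put $v=\int_{a\le\zeta}a^2d\nu$. For $\lambda\ge0$, \eqref{eq:cov} gives
\[
-\Cov(e^{-\lambda N^\circ},N^\circ)\le\lambda v\,\E e^{-\lambda N^\circ}.
\]
Integrating in $\lambda$ yields $\log\E e^{-\lambda(N^\circ-\E N^\circ)}\le\lambda^2v/2$. So, with probability at least $1-e^{-\ell}$,
\[
p-\Fb_n(z_p)\le\sqrt{2\ell v}+\int_{a>\zeta}a\,d\nu\le\frac{\ell\zeta}2+\int\min\Big(\frac{a^2}\zeta,a\Big)d\nu .
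\]
For the whole record, $V_u(s/m)=V/m$ and $B_u(s/m)\le\kappa$. By \eqref{eq:transfer}, the right side is thus at most $\ell\zeta/2+rV/\zeta+21\ell r$. The choice $\zeta=\sqrt{2rV/\ell}$ gives $\sqrt{2\ell rV}+21\ell r$, and $\sqrt{16.4}<4.1$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}
In \eqref{eq:dehaan} we may normalize $W$ so that $\sum_tW(t)=n$. We have $X_t^\alpha=c\max_kW_k(t)/\Gamma_k$, and at most $n$ storms are needed to attain these maxima. Hence
\[
\frac1n\sum_tX_t^\alpha\le c\sum_{k\le n}\frac1{\Gamma_k}.
\]
A union bound gives $\P(\min_tX_t^\alpha<c/\log(2n/\delta))\le\delta/2$. This proves the coverage.

The series $\sum_k(1/\Gamma_k-1/k)$ converges almost surely, so $q_n=\log n+O(1)$. The two bounds above also show that $n^{-1}\sum_tX_t^\alpha/c$ and $c/\min_tX_t^\alpha$ are at most $\log n+O_\P(1)$. It remains to prove the reverse inequalities.

The variable
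\[
\frac1n\sum_t\min(X_t^\alpha/c,n)=\int_0^n\Fb_n\big((cz)^{1/\alpha}\big)\,dz
\]
has mean at least $\log(1+n)$. By \eqref{eq:var} and Minkowski's inequality, its standard deviation is at most $2\sqrt{n/n_e}$, which is bounded. Finally, \eqref{eq:var} and Chebyshev's inequality give $\P(\min_tX_t^\alpha>c/y)\le e^y/n_e$ for all $y>0$. So both quantities are at least $\log n-O_\P(1)$. \qed

\end{document}
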